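# Random MLPs of Depth-Independent Width: Quasi-Polynomial Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global Lipschitz constant of a bias-free $l$-layer Multilayer Perceptron (MLP) $\Phi_l:\mathbb R^d\to\mathbb R^m$ of width $m$. The weights are Gaussian at the Edge of Chaos, and the activation $\phi(z)=az+b|z|$ includes the ReLU. Known upper bounds are either exponential in $l$ or need $m/d$ to grow with $l$. Assuming only $m\ge Cd$, we prove that with high probability
$$\log \mathrm{Lip}(\Phi_l)=-\frac{\kappa l}{4m}+O\Big(\big(\log l+\sqrt{l/m}\big)\log l\,(\log\log l)^4\Big)$$
for all $16\le l\le m^2$, where $\kappa=5$ for the ReLU. The Lipschitz constant is therefore at most quasi-polynomial in depth, and the network becomes a global contraction at depth $m\,\mathrm{polylog}(m)$. The proof uses the linear growth of inverse cosine distances to show that the number of distinguishable inputs decreases with depth.

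## 1 Introduction

The initialization of He et al. (2015) makes every layer of a ReLU network preserve squared norms on average. This places the network at the Edge of Chaos (EOC) of Poole et al. (2016). The derivative at a fixed input is then well understood: Hanin and Nica (2020) showed that its norm in a fixed direction is approximately log-normal, with parameters of order $l/m$.

The Lipschitz constant is the largest derivative over all inputs, and it measures worst-case robustness. Geuchen et al. (2023) bounded it for all widths $m>d+2$. Their bound is exponential in depth, and they raised the problem of removing this dependence. So far this has been done only for widths above $dl$. It remained open how fast the Lipschitz constant grows when the width is a fixed multiple of the input dimension.

The obstacle is the number of inputs. At confidence $1-e^{-q}$, the logarithm of a directional derivative fluctuates by about $\sqrt{ql/m}$. A union bound over the input space needs $q\gtrsim d$, so it loses a factor $e^{\sqrt l}$ when $m\asymp d$.

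We overcome this with two ideas that Terjék and González-Sánchez (2025) used to study the Neural Tangent Kernel (NTK). The first is to control cosine distances in relative error, so that their inverses grow linearly with depth at finite width. The second is that gradient dependence is confined to the plane of two activations and is proportional to their angle.

The first idea shows that almost all activations enter a small cap. The second shows that the next layers are nearly linear on this cap. Long products of random matrices have low effective rank, so most activations then coalesce around a small random set. The exceptional activations are controlled by a first moment bound. As a result, the entropy of the activations at depth $t$ is about $1+m/t$, whatever the input dimension.

**Theorem 1 (Lipschitz constant (simplified)).** *Let $\Phi_l$ be the MLP of §3.1, with $m\ge Cd$ and $16\le l\le m$. With probability at least $1-e^{-c\log^2m}$,*
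$$\mathrm{Lip}(\Phi_l)\le \exp\big(C\log^2 l\,(\log\log l)^4\big).$$
*With probability at least $1-6e^{-cm/l}$, we also have $\mathrm{Lip}(\Phi_l)\ge c\sqrt{dl/m}$.*

For $m\asymp d$, the growth in depth is thus at least polynomial and at most quasi-polynomial.

We discuss related work in §1.1, list our contributions in §1.2 and fix notation in §2. In §3, we describe the MLP (§3.1), prove estimates for one or two inputs (§3.2), study splitting and coalescence (§3.3), and treat all inputs simultaneously (§3.4). Limitations are discussed in §4.

### 1.1 Related work

Nguyen et al. (2021) bounded the Lipschitz constant of the hidden layers by $O(2^l)$ up to logarithms. With a scalar Gaussian readout, Geuchen et al. (2023) obtained $O\big((3\sqrt2)^l\sqrt{ld\log(em/d)}\big)$. These are the best bounds we know of when $m/d$ does not depend on depth.

For wider bias-free networks with such a readout, Buchanan et al. (2021) obtained $\sqrt d$ up to logarithms when $m\gtrsim d^4l\log^4m$. Dirksen et al. (2025) found the sharp order $\sqrt{d\log(el)}$ when $m\gtrsim dl^6\log(el)$. Matzberger and Prochno (2026) studied the stability of the inverse map. Kogler et al. (2026) proved limit theorems in depth for a fixed input at fixed width.

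The decay of the angle between two inputs was analyzed by Hayou et al. (2019) at infinite width, and by Buchanan et al. (2021), Jakub and Nica (2024) and Terjék and González-Sánchez (2025) at finite width. Propositions 6 and 8 adapt the last of these works. As in Buchanan et al. (2021), we sum the layerwise errors as martingales.

We also borrow several classical tools. Proposition 3 combines the sign symmetry used by Hanin and Nica (2020) with the counting argument of Wendel (1962). The Gram–Schmidt analysis of Gaussian products goes back to Newman (1986). Covering images of balls through singular values follows Douady and Oesterlé (1980). Proposition 14 is a finite-width version of the growth of the top singular value found by Pennington et al. (2017).

### 1.2 Contributions

For widths $m\ge Cd$, we prove

- a quasi-polynomial bound on the global Lipschitz constant,
- its exact exponential decay rate from depth $m\,\mathrm{polylog}(m)$ to depth $m^2$, and
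- a bound on the metric entropy of the activations that does not involve $d$.

## 2 Preliminaries

The constants $C,c>0$ depend only on $\phi$ and may change from line to line. We always assume $m\ge C$. Norms are Euclidean or operator norms. We write $\mathbb B(x,\delta)$ for an open ball in $\mathbb R^m$, and $\mathcal N(S,\epsilon)$ for the least number of closed $\epsilon$-balls covering $S$. With $\hat x=x/\|x\|$ and $\hat 0=e_1$, we have
$$\|\hat x-\hat y\|\le 2\|x-y\|/\|x\|\qquad(x\ne0).\tag{1}$$

We use the inequalities of Bernstein, Hoeffding and Azuma, and two standard facts (Vershynin, 2018). The unit ball and sphere of $\mathbb R^r$ have $\epsilon$-nets of size at most $(3/\epsilon)^r$. An $m\times m$ standard Gaussian matrix has norm at most $3\sqrt m$ with probability at least $1-e^{-cm}$. Moreover, if $x$ is uniform on the unit sphere of $\mathbb R^m$ and $P$ is an orthogonal projection of rank $1\le j<m$, then by Dasgupta and Gupta (2003, Lemma 2.2),
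$$\mathbb P(\|Px\|\le\delta)\le(em\delta^2/j)^{j/2}.\tag{2}$$

Many statements concern $s$ layers and a failure probability $e^{-q}$. **In these statements we assume $1\le q\le cm$, and $K$ denotes a quantity of the form**
$$K=C\exp\big(C\sqrt{qs/m}\big).$$
This form is preserved by products and by multiplying $q$ by a constant. We may therefore intersect a bounded number of such events without further comment.

An adapted sequence $(\xi_k)$ is a *layer noise* if, given the past, $\xi_k$ is an average of $m$ independent centered variables of sub-exponential norm at most $C$. We write $\mathbb E_{k-1}$ for the conditional expectation. When a process is stopped, or a vector that we normalize vanishes, the later noise is set to zero.

**Lemma 2 (Products of layer noise).** *Let $(\xi_k)$ be a layer noise and $s\le m^2$. With probability at least $1-e^{-q}$, for all $k\le s$ we have $|\xi_k|\le\frac12$ and*
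$$\Big|\sum_{i\le k}\big(\log(1+\xi_i)+\tfrac12\mathbb E_{i-1}\xi_i^2\big)\Big|\le C\sqrt{qs/m}.$$
*If $s\le m$, every product of consecutive factors $1+\xi_i$ then lies in $[1/K,K]$.*

*Proof.* Let $\bar\xi_i$ be $\xi_i$ clipped to $[-\frac12,\frac12]$. By Bernstein's inequality, no clipping occurs outside an event of probability $2se^{-cm}$, and $\log(1+\bar\xi_i)$ is conditionally $Cm^{-1/2}$-sub-gaussian. Its conditional mean is $-\frac12\mathbb E_{i-1}\xi_i^2+O(m^{-3/2})$, and $sm^{-3/2}\le\sqrt{s/m}$. The maximal Azuma inequality gives the first claim. The second follows from $\mathbb E_{i-1}\xi_i^2\le C/m$. ∎

## 3 Lipschitz Constant at the EOC

### 3.1 Multilayer Perceptron

Let $\phi(z)=az+b|z|$ with $a^2+b^2=1$ and $b\ne0$, and put $\phi'(z)=a+b\operatorname{sgn}z$. For a standard Gaussian $g$ we have $\mathbb E\phi(g)^2=1$, and we set
$$\kappa=\operatorname{Var}\big(\phi(g)^2\big)=2+12a^2b^2.$$
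The choice $a=b=2^{-1/2}$ gives a ReLU network with weight variance $2/m$.

Let $A_1,A_2,\dots$ be independent $m\times m$ standard Gaussian matrices, and define
$$F_k(x)=m^{-1/2}\phi(A_kx),\qquad F_{i,j}=F_j\circ\dots\circ F_{i+1}.$$
We regard $\mathbb R^d$ as a subspace of $\mathbb R^m$. The MLP $\Phi_l$ is the restriction of $F_{0,l}$ to $\mathbb R^d$. Until §3.4 we write $F=F_{0,s}$. All results apply equally to any $s$ consecutive layers.

For a pattern $\sigma\in\{\pm1\}^{s\times m}$, let $D_k^\sigma=\operatorname{diag}(a+b\sigma_{k,j})_j$ and define
$$B_0^\sigma=I,\qquad B_k^\sigma=m^{-1/2}D_k^\sigma A_kB_{k-1}^\sigma,\qquad z_k^\sigma(x)=A_kB_{k-1}^\sigma x.$$
On the open cone $\Omega_\sigma=\{x:\sigma_{k,j}z^\sigma_{k,j}(x)>0\text{ for all }k,j\}$, the map $F$ equals $B^\sigma:=B_s^\sigma$. We drop the superscript when $\sigma$ is uniform and independent of the weights, and call $B$ the *frozen product*.

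Almost surely, each functional $z^\sigma_{k,j}$ is nonzero unless $B_{k-1}^\sigma=0$. Going through the layers in order, we see that almost every $x$ either lies in some $\Omega_\sigma$ or has a neighborhood on which $F=0$. By continuity, for every open convex set $S$,
$$\mathrm{Lip}(F|_S)\le\max_{\sigma:\,\Omega_\sigma\cap S\ne\emptyset}\|B^\sigma\|,\qquad F(S)\subset\{0\}\cup\bigcup_{\sigma:\,\Omega_\sigma\cap S\ne\emptyset}B^\sigma\overline S,\tag{3}$$
where an empty maximum is zero.

Let $R^\sigma(S)$ be the number of strict sign vectors that the $sm$ functionals $z^\sigma_{k,j}$ take on $S$.

**Proposition 3 (Sign symmetry).** *Let $S$ be an open set or a point. Let $\Psi\ge0$ be a measurable function of a matrix that is invariant under sign changes of its rows. Then*
$$\mathbb E\sum_{\sigma:\,\Omega_\sigma\cap S\ne\emptyset}\Psi(B^\sigma)=\mathbb E[R(S)\Psi(B)].$$

*Proof.* Take diagonal sign matrices $\Sigma_1,\dots,\Sigma_s$ and $\Sigma_0=I$. The substitution $A_k\mapsto\Sigma_kA_k\Sigma_{k-1}$ preserves the law of the weights. For fixed $\sigma$, it sends $z_k^\sigma$ to $\Sigma_kz_k^\sigma$ and preserves $\Psi(B^\sigma)$. Exactly $R^\sigma(S)$ of the $2^{sm}$ substitutions make $\Omega_\sigma$ meet $S$. Hence the expected contribution of $\sigma$ is $2^{-sm}\mathbb E[R^\sigma(S)\Psi(B^\sigma)]$. Now sum over $\sigma$. ∎

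Let $J(x)$ be the product defined like $B^\sigma$, with gates $\operatorname{diag}\phi'(A_kF_{0,k-1}(x))$. Then $F(x)=J(x)x$. For fixed $x$, on the event $F(x)\ne0$ we almost surely have $x\in\Omega_\sigma$ and $J(x)=B^\sigma$ for some $\sigma$. Since $R(\{x\})\le1$, every measurable set $\mathcal A$ of matrices that is invariant under row sign changes satisfies
$$\mathbb P(F(x)\ne0,\ J(x)\in\mathcal A)\le\mathbb P(B\in\mathcal A).\tag{4}$$

We first record what a plain union bound gives. It needs no expansion and allows biases.

**Proposition 4 (A subexponential bound).** *Let $m\ge d$, and add an independent symmetric bias to every preactivation. Then $\mathrm{Lip}(\Phi_l)\le\exp\big(C\sqrt{l\log(el)}\big)$ with probability at least $1-e^{-m}$.*

*Proof.* The first part of (3) and Proposition 3 remain valid with affine $z_{k,j}^\sigma$. Indeed, "locally zero" becomes "locally constant", and the biases of layer $k$ are also multiplied by $\Sigma_k$. We have $R(\mathbb R^m)\le\sum_{i\le m}\binom{lm}{i}\le(el)^m$.

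For a unit vector $u$, the law of $\|Bu\|^2$ is that of $\prod_k(1+\xi_k)\le e^{\sum_k\xi_k}$, where $m\sum_k\xi_k$ is a sum of $lm$ independent centered sub-exponential variables. By Bernstein's inequality, $\sum_k\xi_k\le C\sqrt{l\log(el)}$ except with probability $(6e^2l)^{-m}$. A $\frac12$-net of size $6^m$ bounds $\|B\|$, and Proposition 3 completes the proof. ∎

To go further, we need to know that a small ball meets few regions.

**Proposition 5 (Regions near a point).** *Let $\|x\|=1$ and $0<\delta<1$. If $\Psi\ge0$ depends only on singular values, then*
$$\mathbb E\sum_{\sigma:\,\Omega_\sigma\cap\mathbb B(x,\delta)\ne\emptyset}\Psi(B^\sigma)\le e^{Cm(s\delta)^{2/3}}\,\mathbb E\Psi(B).$$

*Proof.* By rotational invariance of $A_1$, we may take $x$ uniform and independent of the weights. By Proposition 3, it suffices to bound $\mathbb E_xR(\mathbb B(x,\delta))$ for any $sm$ fixed linear functionals. Strict sign vectors persist under small perturbations. By Fatou's lemma, we may therefore assume that any $m$ of the functionals are independent.

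Consider a cell of their arrangement that meets the ball, and let $p\ne0$ be the point of its closure nearest to $x$. The set $T$ of functionals vanishing at $p$ has $|T|<m$, and $p$ is the projection of $x$ onto their common kernel. Thus $T$ determines all the other signs and accounts for at most $2^{|T|}$ cells. This kernel is within $\delta$ of $x$, so (2) gives
$$\mathbb E_xR\le1+\sum_{j\ge1}\Big(\frac{2esm}{j}\Big)^j\Big(\frac{em\delta^2}{j}\Big)^{j/2}\le\Big(\sum_{j\ge0}\frac{\big(Cm(s\delta)^{2/3}\big)^j}{j!}\Big)^{3/2}.\qquad∎$$

### 3.2 Layerwise Concentration

For unit vectors $x,y$, write $x_k=F_{0,k}(x)$ and $y_k=F_{0,k}(y)$.

**Proposition 6 (Norms and inverse cosine distances).** *Let $s\le m$. With probability at least $1-e^{-q}$, for all $1\le k\le s$,*
$$1/K\le\|x_k\|,\|y_k\|\le K,\qquad\|x_k-y_k\|\le K\|x-y\|,\qquad\|\hat x_k-\hat y_k\|\le K/k.$$

*Proof.* Let $u,v$ enclose an angle $\theta$, and let $g$ be a standard Gaussian vector. The arc-cosine formula (Cho and Saul, 2009) gives
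$$\mathbb E\big(\phi(\langle g,u\rangle)-\phi(\langle g,v\rangle)\big)^2=\|u-v\|^2-\tfrac{4b^2}{\pi}\|u\|\|v\|(\sin\theta-\theta\cos\theta).\tag{5}$$
Here $\sin\theta-\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$. The squared difference has sub-exponential norm at most $C\|u-v\|^2$. Hence there are layer noises such that
$$\|x_k\|^2=\|x_{k-1}\|^2(1+\xi_k),\qquad\|y_k\|^2=\|y_{k-1}\|^2(1+\xi_k'),$$
$$\|x_k-y_k\|^2\le\|x_{k-1}-y_{k-1}\|^2(1+\xi_k'').$$
Lemma 2 gives the first two claims.

Let $\Delta_k=\|\hat x_k-\hat y_k\|$, which stays zero once it vanishes. Apply the law of cosines and (5), with $c\le\frac14$. For another layer noise $\tilde\xi_k$,
$$\Delta_k^2\le\frac{\|F_k(\hat x_{k-1})-F_k(\hat y_{k-1})\|^2}{\|F_k(\hat x_{k-1})\|\,\|F_k(\hat y_{k-1})\|}\le\Delta_{k-1}^2(1-c\Delta_{k-1})\Pi_k^2,\qquad\Pi_k^2=\frac{1+\tilde\xi_k}{\sqrt{(1+\xi_k)(1+\xi_k')}}.$$
Therefore $\Delta_k^{-1}\ge\Pi_k^{-1}(\Delta_{k-1}^{-1}+c/2)$. Unrolling this recursion and using Lemma 2, we get
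$$\Delta_k^{-1}\ge\frac c2\sum_{i\le k}(\Pi_i\cdots\Pi_k)^{-1}\ge k/K.\qquad∎$$

**Proposition 7 (Frozen products).** *Let $s\le m^2$, let $u$ be a unit vector, and let $U$ be an $r$-dimensional subspace. With probability at least $1-e^{-q}$:*

*(a) both $\|Bu\|$ and $\|F(u)\|$ lie in $e^{-\kappa s/(4m)}[1/K,K]$;*

*(b) $\|B\|\le K\sqrt{m/q}\,e^{-\kappa s/(4m)}$;*

*(c) $\operatorname{dist}(Bu,BU)\le Ke^{-crs/m}$.*

*Moreover, for $s\le m$ and $\lambda\ge1$:*

*(d) $\mathbb E\det(I+\lambda B^*B)\le\exp\big(C(m/s)\log^2(e\lambda s)\big)$.*

*Proof.* (a) Each layer multiplies either squared norm by $1+\xi_k$, where $\xi_k$ is a layer noise of variance $\kappa/m$. Apply Lemma 2.

(b) Let $g$ be an independent standard Gaussian vector, with $g_1$ its coordinate along a top right singular vector of $B$. With probability at least $e^{-Cq}$, we have $g_1^2\ge q$ and $\sum_{i>1}g_i^2\le3m$. On this event, $\|B\hat g\|\ge\frac12\sqrt{q/m}\,\|B\|$. Apply (a) to $\hat g$ with $(C+1)q$ in place of $q$.

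(c) Let $\pi_k=\operatorname{dist}(B_ku,B_kU)$. At the first layer with $\operatorname{rank}D_k\le r$, the space $B_kU$ is almost surely the whole range of $D_k$, and $\pi_k$ vanishes from then on.

Before that layer, $B_kU$ is an $r$-dimensional subspace of the range of $D_k$. Let $P_k$ be the projection onto it. The component of $B_{k-1}u$ orthogonal to $B_{k-1}U$ is mapped by $A_k$ to $\pi_{k-1}g$, where $g$ is standard Gaussian and independent of $D_k$ and $P_k$. Thus
$$\pi_k^2=\pi_{k-1}^2\,\frac{g^*Mg}{m},\qquad M=D_k(I-P_k)D_k.$$
We have $\|M\|\le2$ and $\operatorname{tr}M\le\operatorname{tr}D_k^2-\mu r$, where $\mu$ is the smallest nonzero value among $(a\pm b)^2$. Use $w^p\le e^{p(w-1)}$, integrate over $g$, and apply Hoeffding's lemma to $\operatorname{tr}D_k^2$. For $0<p\le m/8$, this gives
$$\mathbb E_{k-1}\pi_k^{2p}\le\pi_{k-1}^{2p}\exp(-\mu pr/m+Cp^2/m).$$
Markov's inequality with $p=\sqrt{qm/s}$ proves (c).

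(d) Each layer multiplies a squared $j$-dimensional volume by an independent copy of $\det(G^*D_1^2G/m)$, where $G$ is an $m\times j$ standard Gaussian matrix. By the Cauchy–Binet formula, this factor has mean $m^{-j}j!\binom mj\le e^{-j(j-1)/(2m)}$. Put $n=m/s\ge1$. Expanding in principal minors gives
$$\mathbb E\det(I+\lambda B^*B)\le\sum_{j\ge0}\frac{n^j}{j!}(\lambda s)^je^{-j(j-1)/(2n)}\le\exp\Big(n+\frac n2\log^2(e\lambda s)\Big).\qquad∎$$

Next we show that $F$ is nearly linear on caps of radius much smaller than $1/s$.

**Proposition 8 (Linearization).** *Let $s\le m$, and let $x,y$ be unit vectors with $\|x-y\|\le\rho$. With probability at least $1-e^{-q}$,*
$$\|F(y)-J(x)y\|\le K\rho\sqrt{s\rho+q/m}.$$

*Proof.* On the event of Proposition 6, the vectors $x_k,y_k$ are nonzero, and both their distance and their angle are at most $\nu=K\rho$. Stop all processes when this first fails. Put $\lambda=s\nu+q/m$. If $\lambda>1$, the claim follows from
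$$F(y)-J(x)y=F(y)-F(x)-J(x)(y-x),$$
together with Propositions 6 and 7(a) and (4). So assume $\lambda\le1$.

Let $v_k$ be the error $F(y)-J(x)y$ computed for the first $k$ layers, so that $v_0=0$. Put $z=A_kx_{k-1}$, $z'=A_ky_{k-1}$ and $g=A_kv_{k-1}$. Then
$$\sqrt m\,v_{k,j}=\phi'(z_j)g_j+\big(\phi'(z_j')-\phi'(z_j)\big)z_j'.$$
Let $I_j$ be the indicator of $z_jz_j'<0$. The last term is at most $2I_j|z_j-z_j'|$ in absolute value. Therefore
$$\|v_k\|^2\le\frac1m\sum_j\phi'(z_j)^2g_j^2+\frac8m\big(\|v_{k-1}\|^2+\nu^2\big)S_k,\qquad S_k=\sum_jI_j(\alpha_j^2+\beta_j^2),$$
where $\alpha$ and $\beta$ are the images under $A_k$ of the normalizations of $v_{k-1}$ and $x_{k-1}-y_{k-1}$.

We have $\phi'(z_j)^2=1+2ab\operatorname{sgn}z_j$, and $g_j^2\operatorname{sgn}z_j$ is odd in the $j$th row of $A_k$. Hence the first term equals $\|v_{k-1}\|^2(1+\xi_k)$ for a layer noise $\xi_k$.

To control $S_k$, project the $j$th row onto a plane containing $x_{k-1}$ and $y_{k-1}$. The event $I_j=1$ has probability at most $\nu$ and depends only on the direction of this projection. It is independent of the length of the projection and of the orthogonal component. So $\alpha_j$ and $\beta_j$ remain $C$-sub-gaussian given $I_j=1$, and
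$$\mathbb E_{k-1}e^{cS_k}\le(1+\nu)^m.$$
Markov's inequality gives $\sum_kS_k\le C(sm\nu+q)=C\lambda m$ with probability at least $1-e^{-q}$.

Finally, $V_k=\|v_k\|^2+\lambda\nu^2$ satisfies
$$V_k\le V_{k-1}\big(1+\xi_k'+8S_k/(\lambda m)\big),$$
where $\xi_k'=\xi_k\|v_{k-1}\|^2/V_{k-1}$ is a layer noise. On the event of Lemma 2, the factor is at most $(1+\xi_k')e^{16S_k/(\lambda m)}$. Thus $\|v_s\|^2\le V_s\le K\lambda\nu^2$. ∎

### 3.3 Splitting and Coalescence

We will cover the activations by small balls and follow the cover through the network. The first result limits the number of pieces into which a ball can split.

**Proposition 9 (Images of small balls).** *Let $\|x\|=1$, $0<\delta<1$ and $S=\mathbb B(x,\delta)$.*

*(a) If $s\le m^2$ and $m(s\delta)^{2/3}\le q$, then with probability at least $1-e^{-q}$,*
$$\mathrm{Lip}(F|_S)\le K\sqrt{m/q}\,e^{-\kappa s/(4m)}.$$

*(b) If $s\le m$ and $\epsilon\le\delta\le s^{-3}$, then*
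$$\mathbb E\,\mathcal N(F(S),\epsilon)\le\exp\big(C(m/s)\log^2(e/\epsilon)\big).$$

*Proof.* For (a), combine (3), Proposition 5 and Proposition 7(b), the last with $Cq$ in place of $q$.

For (b), discard the semiaxes of the ellipsoid $B^\sigma\overline S$ that have length at most $\epsilon/2$. Covering the remaining ellipsoid by volume comparison gives
$$\mathcal N(B^\sigma\overline S,\epsilon)\le\det\big(I+36(\delta/\epsilon)^2(B^\sigma)^*B^\sigma\big).$$
Now use (3), Proposition 5 and Proposition 7(d). Here $m(s\delta)^{2/3}\le m/s$ and $s\le1/\epsilon$. ∎

The next two results show that different balls tend to merge. It is essential that the random sets below do not depend on $y$.

**Proposition 10 (One refinement).** *Let $s\le m$, $0<\eta\le\frac12$ and $s\rho+q/m\le\eta^2$. For every unit vector $x$, there is a random set $\mathcal C(x)$ of at most $\exp\big(C(m/s)\log^2(1/\eta)\big)$ unit vectors with the following property. For each fixed unit vector $y$ with $\|y-x\|\le\rho$, with probability at least $1-e^{-q}$,*
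$$F(y)\ne0\quad\text{and}\quad\operatorname{dist}\big(\widehat{F(y)},\mathcal C(x)\big)\le K\eta\rho.$$

*Proof.* Fix a subspace $U$ of dimension $r=\min\{m,\lceil C(m/s)\log(1/\eta)\rceil\}$. Take a $K\eta\rho$-net of the ball of radius $K\rho$ in $J(x)U$, with at most $(3/\eta)^r$ points. Translate it by $F(x)$ and normalize its points to obtain $\mathcal C(x)$.

By Proposition 7(a), (c) and (4), the vector $J(x)(y-x)$ has norm at most $K\rho$ and lies within $K\eta\rho$ of $J(x)U$. By Proposition 8, $F(y)$ is then within $3K\eta\rho$ of the translated net. Proposition 6 gives $F(x)\ne0$ and $\|F(y)\|\ge1/K$, and (1) concludes the proof. ∎

**Proposition 11 (Coalescence).** *Let $\Lambda\ge C$ and $\Lambda^2\le q\le me^{-\Lambda/3}$. There are a deterministic $s\le C\Lambda^2m/q$ and a random set $\mathcal C$ of at most $e^{Cq\log\Lambda}$ unit vectors with the following property. For each fixed unit vector $y$, with probability at least $1-e^{-q}$,*
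$$F_{0,s}(y)\ne0\quad\text{and}\quad\operatorname{dist}\big(\widehat{F_{0,s}(y)},\mathcal C\big)\le e^{-4\Lambda}.$$

*Proof.* We proceed in stages, each with fresh layers and failure probability $e^{-2q}$. After each stage, the normalized activation of $y$ is within a deterministic radius of a random set. Put $\omega=2q/m\le e^{-\Lambda/4}$. A stage of length $s'$ has $K=C\exp(C\sqrt{\omega s'})$.

The first stage has $\lceil1/\omega\rceil$ layers. By Proposition 6, it brings $y$ within $\rho_0=C\omega$ of the normalized image of $e_1$. This single point is our first set.

Each later stage replaces every point $x$ of the current set by $\mathcal C(x)$. Given the earlier layers, we apply Proposition 10 to the current normalized activation of $y$ and its nearest point in the set.

In the second stage, let $\eta$ be a small constant and $s'=\lfloor\eta^2/(2\rho_0)\rfloor$. Then $K\le C$, and the radius becomes $C\eta\omega$. This is at most $\omega e^{-\gamma_0}$ for any prescribed constant $\gamma_0$, if $\eta$ is small enough. The cardinality grows by a factor $e^{Cq}$.

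Now suppose that the radius is $\rho=\omega e^{-\gamma}$ with $\gamma\ge\gamma_0$. Put
$$\zeta=\min\{\gamma,\Lambda/4\},\qquad s'=\lceil\alpha\zeta^2/\omega\rceil,\qquad\eta=e^{-\zeta/3}.$$
Choose the constant $\alpha\le1$ small, then $\gamma_0$ large, and assume $\Lambda\ge4\gamma_0$. We obtain
$$s'\rho+\omega\le(\alpha\zeta^2+2)e^{-\zeta}\le\eta^2,\qquad K\le e^{\zeta/6}.$$
Also $s'\le m$, because $q\ge\Lambda^2$. This stage increases $\gamma$ by $\zeta/6$. It multiplies the cardinality by at most $\exp(C(m/s')\zeta^2)\le e^{Cq}$.

Thus $\gamma$ grows geometrically until it reaches $\Lambda/4$, and exceeds $4\Lambda$ after a bounded number of further stages. There are $O(\log\Lambda)$ stages, of total length $O(\Lambda^2/\omega)$. The total failure probability is at most $Ce^{-2q}\log\Lambda\le e^{-q}$. ∎

### 3.4 Simultaneous Concentration

For $16\le t\le m^2$, put
$$n_t=1+m/t,\qquad h_t=n_t\log^2t\,(\log\log t)^8,\qquad X_t=\big\{\widehat{\Phi_t(x)}:x\in\mathbb R^d\setminus\{0\}\big\}.$$
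Let $E_t$ be the event that $\Phi_t$ vanishes only at the origin and that $X_t$ is covered by at most $e^{h_t}$ open balls of radius $t^{-3}$ centered in $X_t$. We choose such covers measurably in terms of the first $t$ layers.

**Theorem 12 (Entropy of the activations).** *There is a constant $t_0$ such that, if $m\ge Cd$, then with probability at least $1-e^{-c\log^2m}$ the event $E_t$ holds for all $t_0\le t\le m^2$.*

*Proof.* We have $\sqrt t/2\le m/n_t\le\min\{m,t\}$. Hence $h_t\le mt^{-1/3}$ for $t\ge t_0$, if $t_0$ is large. The constants in Steps 1–4 do not depend on $t_0$.

*Step 1: short windows.* Let $G_t$ be the event that, for all $1\le s\le4m/h_t$ and all $y,y'\in X_t$,
$$\|F_{t,t+s}(y)\|\ge c,\qquad\|F_{t,t+s}(y)-F_{t,t+s}(y')\|\le C(\|y-y'\|+1/t),\qquad\operatorname{diam}X_{t+s}\le C/s.$$
Condition on the first $t$ layers and assume $E_t$. Apply Proposition 6 to all pairs of centers and Proposition 9(a) to all balls, with $q=5h_t$. Here $K\le C$, so the image of each ball lies within $C\sqrt t\cdot t^{-3}$ of the image of its center. A union bound over the centers and over $s$ gives
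$$\mathbb P(E_t\setminus G_t)\le e^{-h_t}.$$

For Steps 2–4, fix $t>2t_0$, and suppose that $E_i$ and $G_i$ hold for all $t/2\le i<t$. Write
$$\Lambda=\log t,\quad\Gamma=\log\Lambda,\quad n=n_t,\quad h=h_t=n\Lambda^2\Gamma^8,\quad q=n\Lambda^2\Gamma^6,\quad\tau=\Big\lceil\frac{m}{n\Gamma^3}\Big\rceil.$$
Let $s\le Cm/(n\Gamma^6)\le\tau$ be given by Proposition 11. Set $t_2=t-s$ and $t_1=t_2-\tau\ge3t/4$. We have $h_i\le2h$ for $t/2\le i\le t$, and
$$h_{t_1}-h\le(m/t_1-m/t)\Lambda^2\Gamma^8\le Cn\Lambda^2\Gamma^5\le q/4.\tag{6}$$
Put $\delta=e^{-C_1\Lambda\Gamma}$. The constant $C_1$ is fixed in Step 4, before $t_0$ is chosen.

*Step 2: all norms change together.* Let $s_*=\lceil m/h\rceil$. For $3t/4\le i\le t$, the event $G_{i-s_*}$ gives $\operatorname{diam}X_i\le Ch/m$.

Split $[t_1,t_2]$ into at most $\tau h/m+1$ windows of length at most $s_*$. By the events $G_i$, each window changes the ratio of the norms of two activations by a factor at most $1+Ch/m$. Moreover,
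$$\Big(\frac{\tau h}{m}+1\Big)\frac hm\le C\Lambda^2\Gamma^8t^{-1/3}.$$
For large $t_0$, it follows that
$$\|F_{t_1,t_2}(y)\|\le2\|F_{t_1,t_2}(y')\|\qquad\text{for all }y,y'\in X_{t_1}.\tag{7}$$

*Step 3: splitting.* The two probability estimates in this step are conditional on the first $t_1$ layers and use only $E_{t_1}$. Put $\epsilon=\delta/(10t)$. By Proposition 9(b),
$$\mathbb E\,\mathcal N\big(F_{t_1,t_2}(X_{t_1}),\epsilon\big)\le\exp\big(h_{t_1}+CC_1^2n\Lambda^2\Gamma^5\big)\le e^{h_{t_1}+q/8}.$$
By Markov's inequality and (6), this covering number is at most $e^{h+q/2}$ except with probability $e^{-q/8}$. By Proposition 6, one fixed center has an image of norm at least $1/t$, except with probability $e^{-n\Lambda^2}$.

Outside these exceptions, (7) shows that all images have norm at least $1/(2t)$. By (1), the following event $E'$ then holds: $\Phi_{t_2}$ vanishes only at the origin, and $X_{t_2}$ is covered by at most $e^{h+q/2}$ open balls of radius $\delta$ centered in $X_{t_2}$. Note that $E'$ depends only on the first $t_2$ layers.

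*Step 4: coalescence.* Condition on the first $t_2$ layers and assume $E'$. Apply Proposition 9(a) to every ball and Proposition 6 to every center, each with failure probability $e^{-3h}$. We have $hs/m\le C\Lambda^2\Gamma^2$. Thus, except with probability $2e^{-h}$, the map $F_{t_2,t}$ is $e^{C\Lambda\Gamma}$-Lipschitz on every ball and has norm at least $e^{-C\Lambda\Gamma}$ at every center.

These constants do not depend on $C_1$. Choose $C_1$ so large that $F_{t_2,t}$ has no zero on any ball, and the normalized image of each ball lies within $t^{-3}/5$ of that of its center.

Let $\mathcal C$ be the set given by Proposition 11 for the layers $t_2+1,\dots,t$. Call a ball *exceptional* if the normalized image of its center is farther than $t^{-4}$ from $\mathcal C$. The expected number of exceptional balls is at most $e^{h-q/2}$. So there are at most $e^{h-q/4}$ of them, except with probability $e^{-q/4}$.

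Group the remaining balls by the nearest point of $\mathcal C$. Then $X_t$ is covered by at most
$$e^{h-q/4}+e^{Cq\Gamma}\le e^{h-q/4}+e^{h/2}\le e^h$$
sets of diameter less than $t^{-3}$. Choosing a point of $X_t$ in each set gives $E_t$. Combining Steps 2–4, we have
$$\mathbb P\Big(\bigcap_{t/2\le i<t}(E_i\cap G_i)\setminus E_t\Big)\le5e^{-n_t\log^2t}.$$

*Step 5: the first layers.* Now fix $t_0$. With probability at least $1-e^{-cm}$, each of the first $2t_0$ layers is $5$-Lipschitz. Take an $\epsilon_0$-net of the unit sphere of $\mathbb R^d$, where $\epsilon_0$ is a sufficiently small constant depending on $t_0$.

The net has at most $e^{Cd}$ points. Suppose that $m/d$ is large enough, and apply Proposition 6 with $q=cm/t_0$. With probability at least $1-e^{-cm}$, the images of all net points in the first $2t_0$ layers have norm at least $c$. By (1), their normalizations provide the covers required by $E_t$ for $t_0\le t\le2t_0$.

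Finally, $n_t\log^2t\ge\frac14\log^2m$ for all $16\le t\le m^2$. Summing the failure probabilities over $t$ completes the proof. ∎

**Theorem 13 (Lipschitz constant).** *Let $m\ge Cd$. With probability at least $1-e^{-c\log^2m}$, for all $16\le l\le m^2$,*
$$\Big|\log\mathrm{Lip}(\Phi_l)+\frac{\kappa l}{4m}\Big|\le C\Big(\log l+\sqrt{l/m}\Big)\log l\,(\log\log l)^4.$$

*Proof.* Let $t=2^it_0\le m^2$. Condition on the first $t$ layers and assume $E_t$. Apply Proposition 9(a) with $q=3h_t$ to every ball and every $1\le s\le t$. Except with probability $e^{-h_t}$, the logarithm of the Lipschitz constant of $F_{t,t+s}$ on each ball is at most
$$-\frac{\kappa s}{4m}+C\log t+C\sqrt{h_tt/m}\le-\frac{\kappa s}{4m}+C\Big(1+\sqrt{t/m}\Big)\log t\,(\log\log t)^4.$$
By homogeneity, the same bound holds in a neighborhood of $\Phi_t(x)$ for every $x\ne0$.

Intersect these events with that of Theorem 12. Split the first $l$ layers at the depths $2^it_0$. The first block is $5^{t_0}$-Lipschitz, as in Step 5. Adding the estimates for the other $O(\log l)$ blocks bounds the local Lipschitz constant of $\Phi_l$ at every $x\ne0$. Integrating along segments gives the upper bound.

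For the lower bound, note that $\mathrm{Lip}(\Phi_l)\ge\|\Phi_l(e_1)\|$. Apply Proposition 7(a) with $q=cn_l\log^2l$, and take a union bound over $l$. ∎

For $l\le m$, this is the upper bound of Theorem 1. For $Cm\log^2m\,(\log\log m)^8\le l\le m^2$, it gives $\mathrm{Lip}(\Phi_l)\le e^{-\kappa l/(8m)}$. The remaining part of Theorem 1 is the following.

**Proposition 14 (Polynomial growth).** *If $d,l\le m$, then $\mathrm{Lip}(\Phi_l)\ge c\sqrt{dl/m}$ with probability at least $1-6e^{-cm/l}$.*

*Proof.* Take $s=l$ and $q=\max\{1,cm/l\}$, so that $K\le C$. Fix a subspace $U$ of dimension $r=\min\{m,\lceil C'm/l\rceil\}$, where $C'$ is large. Let $J=J(e_1)$, and let $P$ be the projection onto $JU$.

By Proposition 7(a), (c) and (4), for each $i\le d$ we have $F(e_1)\ne0$ and $\|PJe_i\|\ge c$, except with probability $3e^{-q}$. By Markov's inequality, this holds for at least half of the indices, except with probability $6e^{-q}$.

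The restriction of $PJ$ to $\mathbb R^d$ then has rank at most $r$ and squared Frobenius norm at least $cd$. Its operator norm is therefore at least $\sqrt{cd/r}$. Finally, $\Phi_l$ agrees with $J$ near $e_1$. ∎

**Remark 15 (Scalar outputs).** Let $f=\langle w,\Phi_l\rangle$, where $w$ is standard Gaussian. Then $\mathrm{Lip}(f)\le2\sqrt m\,\mathrm{Lip}(\Phi_l)$ with probability at least $1-e^{-cm}$. For $Cd\le m\le C'dl^7$, with any fixed $C'$, and $16\le l\le m^2$, Theorem 13 therefore gives
$$\mathrm{Lip}(f)\le\sqrt d\,\exp\big(O(\log^2l\,(\log\log l)^4)\big).$$
For the ReLU, all larger widths are covered by Dirksen et al. (2025).

## 4 Limitations and Future Directions

We do not determine the exact growth for $m\asymp d$ and $l\le m$. Our bounds are $\sqrt l$ and $\exp(\log^{2+o(1)}l)$, and it remains open whether the growth is polynomial. The constants are large and have not been optimized.

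The quasi-polynomial bound assumes zero biases and $m\ge Cd$. For symmetric biases or smaller expansion, we have only Proposition 4. The asymmetric biases allowed by Geuchen et al. (2023) are not treated. Some expansion is necessary in Theorem 12: if $d=m$ and $|a|>|b|$, every layer is almost surely a bijection, so $X_t$ is the whole sphere at every depth. That case needs a different argument.
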